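\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\rad}{\mathbf{Rad}}
\newcommand{\klb}[2]{\mathbf{KL}(#1\|#2)}
\newcommand{\gabs}{G_S^{\mathrm{abs}}(\wcal)}

\title{A Short Proof of the Rademacher Bound on\\ Data-Dependent Hypothesis Sets via Random Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
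\maketitle

\begin{abstract}
Dupuis, Viallard, Deligiannidis and \c{S}im\c{s}ekli bounded the worst-case generalization error over a data-dependent hypothesis set by twice its empirical Rademacher complexity plus a PAC-Bayesian term. Their proof relies on symmetrization and on McDiarmid's inequality. We give a short proof that needs neither. We read the Rademacher signs as a split of the dataset, condition on one part, and apply Hoeffding's lemma to a single hypothesis on the other. This yields both forms of the theorem under the original assumptions, with the constant $9/8$ lowered to $1/2$. The argument has two further applications. First, it extends the theorem to nonnegative losses with bounded second moments. Second, it gives the companion lower bound with an explicit constant.
\end{abstract}

\section{Introduction}

A learning algorithm seeks parameters $w\in\R^d$ with a small population risk, while it only observes the empirical risk. These two quantities are
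\[
\risk(w):=\int_\zcal \ell(w,z)\,d\mu_z(z),\qquad \er(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),
\]
where $\ell$ is a loss function, $\mu_z$ is a distribution on a measurable space $(\zcal,\mathcal F)$, and $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ is the dataset. A uniform generalization bound over a hypothesis set $\wcal\subseteq\R^d$ is an upper bound on
\[
G_S(\wcal):=\sup_{w\in\wcal}\big(\risk(w)-\er(w)\big).
\]
Following \citet{koltchinskii2001}, \citet{bbl2002} and \citet{bm2002}, it is standard to compare $G_S(\wcal)$ with the empirical Rademacher complexity
\[
\rad_S(\wcal):=\frac1n\,\E_\epsilon\Big[\sup_{w\in\wcal}\sum_{i=1}^n\epsilon_i\ell(w,z_i)\Big],
\]
in which $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs.

The classical comparison requires $\wcal$ to be chosen before the data are seen, which rules out sets such as the trajectory of an optimizer. \citet[Theorem 11]{dupuis2024} lifted this restriction. Let $\wcal$ be drawn from a data-dependent distribution $\rho_S$, let $\pi$ be a data-independent distribution over sets, and let $\ell$ take values in $[0,B]$. They proved that, for each $\lambda>0$, with probability at least $1-\zeta$,
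\begin{equation}\label{eq:known}
G_S(\wcal)\le 2\rad_S(\wcal)+\frac{\log\frac{d\rho_S}{d\pi}(\wcal)+\log(1/\zeta)}{\lambda}+\lambda\frac{9B^2}{8n}.
\end{equation}
They also proved a version averaged over $\rho_S$, which features the Kullback--Leibler (KL) divergence. This is the central theorem of their paper, from which they derive their bounds for fractal dimensions and for continuous Langevin dynamics.

\subsection{Motivation}

The substance of \eqref{eq:known} is a bound on the exponential moments of $G_S(\wcal)-2\rad_S(\wcal)$ for a fixed set $\wcal$. The existing proof obtains it in three stages. The symmetrization lemma, proved by swapping points with a ghost sample, shows that the mean is nonpositive. A separate computation bounds the effect of replacing one data point. Finally, McDiarmid's inequality \citep{mcdiarmid1998}, proved by applying Hoeffding's lemma along a Doob martingale, controls the deviations from the mean.

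To our knowledge, no simpler route has appeared. The survey of \citet{leroux2026} reports \eqref{eq:known} with its original constant. Recent treatments of fixed hypothesis sets also proceed by concentration and symmetrization \citep{sonoda2025,bandeira2026}. Refinements have come from stronger concentration inequalities, both for sharper bounds \citep{oneto2013} and for unbounded losses \citep{maurer2021,eshima2026}.

However, \eqref{eq:known} does not assert that anything concentrates around its mean. It only asserts that one supremum is not much smaller than another, and a supremum can be bounded from below by evaluating it at one point. Our aim is to turn this observation into a proof.

\subsection{Contributions and Overview of Main Results}

We identify a vector of signs with the set $H=\{i:\epsilon_i=1\}$, which we treat as a hold-out sample. This leads to the following results.

\begin{enumerate}
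\item We prove \eqref{eq:known} and its KL version, under the same assumptions and with $1/2$ in place of $9/8$ (Theorem~\ref{thm:main}). The proof uses only Jensen's inequality, Markov's inequality and Hoeffding's lemma for one bounded variable. Table~\ref{tab:comparison} compares it with the original.
\item The proof never needs the loss to be bounded, only to have a light lower tail for each fixed $w$. We therefore obtain the same theorem for a class of heavy-tailed losses. For bounded losses, a reweighting of the splits further lowers the constant to $1/4$ (Theorem~\ref{thm:unbounded}).
\item We recover the data-dependent lower bound of \citet{dupuis2024} in the same way, with an explicit constant (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & \citet{dupuis2024} & \textbf{This paper}\\
\midrule
Symmetrization with a ghost sample & yes & no\\
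Verification of bounded differences & yes & no\\
McDiarmid's inequality & yes & no\\
Hoeffding's lemma is applied to & martingale increments & $\ell(w,z_i)$, with $w$ fixed\\
Change of measure & yes & yes\\
Coefficient of $\lambda B^2/n$ & $9/8$ & $1/2$ ($1/4$ in Section~\ref{sec:unbounded})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

The devices that we combine are classical. Selecting a hypothesis on one sample and testing it on another goes back to \citet{vc1971}. Averaging over a random subset of indices is the usual way to prove decoupling inequalities \citep[Section 6.1]{vershynin2018}. Controlling an average of dependent sums by convexity is the method of \citet[Section 5]{hoeffding1963} for $U$-statistics, and of \citet{blum1999} for cross-validation. The final change of measure is the standard PAC-Bayesian one \citep{catoni2007,germain2009,rivasplata2020}, and applying it to random sets is the idea of \citet{dupuis2024}. Our contribution is the direct proof of the exponential inequality in Section~\ref{sec:fixed}, which we have not seen elsewhere.

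\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:further} presents the two further applications, on which Section~\ref{sec:main} does not depend. Appendix~\ref{app:background} recalls the proof of Hoeffding's lemma, and Appendix~\ref{app:proofs} contains the proofs for Section~\ref{sec:further}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and recalls the framework and assumptions of \citet{dupuis2024}.

\subsection{Notations}

We write $[n]:=\{1,\dots,n\}$. The symbol $\E_S$ denotes expectation over the dataset, and $\E_H$ denotes the uniform average over the $2^n$ subsets $H\subseteq[n]$. For probability measures $\rho\ll\pi$, we set $\klb{\rho}{\pi}:=\E_\rho[\log(d\rho/d\pi)]$. Without absolute continuity, this divergence is $+\infty$.

\subsection{Random hypothesis sets}

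Let $(E,\mathfrak E)$ be a measurable space whose elements are nonempty subsets of $\R^d$. The \emph{prior} $\pi$ is a probability measure on $E$ that does not depend on $S$. The \emph{posteriors} $(\rho_S)_{S\in\zcal^n}$ form a Markov kernel from $\zcal^n$ to $E$, with $\rho_S\ll\pi$ for almost every $S$. As usual, a statement such as \eqref{eq:known} refers to a version of $\frac{d\rho_S}{d\pi}(\wcal)$ that is measurable in $(\wcal,S)$.

\begin{assumption}[Bounded loss]\label{ass:bounded}
The loss $\ell:\R^d\times\zcal\to[0,B]$ is measurable, where $B>0$ is a constant.
\end{assumption}

\begin{assumption}[Measurable suprema]\label{ass:meas}
For all real numbers $b,a_1,\dots,a_n$, the map
\[
(\wcal,S)\longmapsto\sup_{w\in\wcal}\sum_{i=1}^n\big(a_i\ell(w,z_i)-b\,\risk(w)\big)
\]
is $\mathfrak E\otimes\mathcal F^{\otimes n}$-measurable.
\end{assumption}

Every supremum that we integrate is of this form, or is the maximum of two such suprema.

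\subsection{Hoeffding's lemma}

The following elementary estimate is our only concentration tool.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If a random variable $X$ takes values in $[0,B]$, then $\E\,e^{t(\E X-X)}\le e^{t^2B^2/8}$ for all $t\in\R$.
\end{lemma}

\section{Uniform Generalization Bounds via Random Splitting}\label{sec:main}

We first treat a fixed hypothesis set, and then pass to data-dependent ones.

\subsection{An exponential inequality for fixed hypothesis sets}\label{sec:fixed}

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:meas}, for every $\wcal\in E$ and $\lambda>0$,
\[
\E_S\,e^{\lambda(G_S(\wcal)-2\rad_S(\wcal))}\le e^{\lambda^2B^2/(2n)}.
\]
\end{proposition}

\begin{proof}
For $H\subseteq[n]$, let $U_H$ and $V_H$ be the suprema over $w\in\wcal$ of
\[
u_H(w):=\sum_{i\in H}\risk(w)-\sum_{i\notin H}\ell(w,z_i)
\qquad\text{and}\qquad
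v_H(w):=\sum_{i\in H}\ell(w,z_i)-\sum_{i\notin H}\ell(w,z_i).
\]
By definition, $\E_HV_H=n\rad_S(\wcal)$. Each index lies in half of the sets $H$, so $\E_HU_H\ge\sup_{w\in\wcal}\E_Hu_H(w)=\frac n2G_S(\wcal)$. Hence, for every dataset,
\begin{equation}\label{eq:split}
G_S(\wcal)-2\rad_S(\wcal)\le\frac2n\,\E_H[U_H-V_H].
\end{equation}

Now fix $H$ and the points $(z_i)_{i\notin H}$, which fixes $u_H$ and $U_H$. Let $\E'$ denote expectation over the remaining points $(z_i)_{i\in H}$. For any $t>0$ and $w\in\wcal$, independence and Lemma~\ref{lem:hoeffding} give
\[
\E'e^{-tV_H}\le\E'e^{-tv_H(w)}=e^{-tu_H(w)}\prod_{i\in H}\E'e^{t(\risk(w)-\ell(w,z_i))}\le e^{-tu_H(w)}\,e^{|H|t^2B^2/8}.
\]
We take the infimum over $w$, multiply by $e^{tU_H}$, and integrate over $(z_i)_{i\notin H}$:
\begin{equation}\label{eq:holdout}
\E_S\,e^{t(U_H-V_H)}\le e^{|H|t^2B^2/8}.
\end{equation}
Choose $t=2\lambda/n$. By \eqref{eq:split}, Jensen's inequality, \eqref{eq:holdout} and $|H|\le n$,
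\[
\E_S\,e^{\lambda(G_S(\wcal)-2\rad_S(\wcal))}\le\E_H\E_S\,e^{t(U_H-V_H)}\le e^{nt^2B^2/8}=e^{\lambda^2B^2/(2n)}.\qedhere
\]
\end{proof}

\begin{remark}[Interpretation]
Suppose that each $u_H$ has a maximizer $w_H$, chosen without looking at the points in $H$. Since $V_H\ge v_H(w_H)$, inequality \eqref{eq:split} gives
\[
G_S(\wcal)-2\rad_S(\wcal)\le\frac2n\,\E_H\sum_{i\in H}\big(\risk(w_H)-\ell(w_H,z_i)\big).
\]
Thus the worst-case error exceeds twice the Rademacher complexity by at most an average of hold-out errors, each involving a single hypothesis. In the proof, we optimize over $w$ after integrating, so no maximizer or measurable selection is needed.
\end{remark}

\subsection{The bound for data-dependent hypothesis sets}\label{sec:random}

Since $1/2<9/8$, the next theorem contains both assertions of \citet[Theorem 11]{dupuis2024}. Their KL bound is the case $\rho=\rho_S$ of \eqref{eq:kl}.

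\begin{theorem}[Data-dependent Rademacher bound]\label{thm:main}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:meas} hold, and fix $\lambda>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S$, every probability measure $\rho$ on $E$ satisfies
\begin{equation}\label{eq:kl}
\E_{\wcal\sim\rho}[G_S(\wcal)]\le2\,\E_{\wcal\sim\rho}[\rad_S(\wcal)]+\frac{\klb{\rho}{\pi}+\log(1/\zeta)}{\lambda}+\frac{\lambda B^2}{2n}.
\end{equation}
Moreover, with probability at least $1-\zeta$ over $S$ and $\wcal\sim\rho_S$,
\begin{equation}\label{eq:dis}
G_S(\wcal)\le2\rad_S(\wcal)+\frac{\log\frac{d\rho_S}{d\pi}(\wcal)+\log(1/\zeta)}{\lambda}+\frac{\lambda B^2}{2n}.
\end{equation}
\end{theorem}

\begin{proof}
Set $\Phi:=\lambda\big(G_S(\wcal)-2\rad_S(\wcal)\big)-\lambda^2B^2/(2n)$ and $M_S:=\E_{\wcal\sim\pi}\,e^{\Phi}$. Proposition~\ref{prop:key} and Tonelli's theorem give $\E_SM_S\le1$. If $\rho$ has density $r$ with respect to $\pi$, then
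\begin{equation}\label{eq:change}
\E_{\wcal\sim\rho}\,e^{\Phi-\log r}=\int_{\{r>0\}}e^{\Phi}\,d\pi\le M_S.
\end{equation}
For \eqref{eq:kl}, we may assume that $\klb{\rho}{\pi}<\infty$. Jensen's inequality turns \eqref{eq:change} into $\E_\rho\Phi-\klb{\rho}{\pi}\le\log M_S$. By Markov's inequality, $M_S\le1/\zeta$ with probability at least $1-\zeta$. Dividing by $\lambda$ gives \eqref{eq:kl}.

For \eqref{eq:dis}, take $\rho=\rho_S$. Markov's inequality turns \eqref{eq:change} into $\rho_S\big(\Phi-\log r>\log(1/\zeta)\big)\le\zeta M_S$. Integrating over $S$ shows that \eqref{eq:dis} fails with probability at most $\zeta$.
\end{proof}

\section{Further Applications of Random Splitting}\label{sec:further}

We now present two other consequences of the argument. Their proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Unbounded losses and a smaller constant}\label{sec:unbounded}

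\citet[Remark 14]{dupuis2024} proposed, as future work, to dispense with bounded losses through Bernstein-type versions of McDiarmid's inequality. In Section~\ref{sec:fixed}, the constant $B$ enters only through Lemma~\ref{lem:hoeffding} with $t>0$. We can therefore assume the conclusion of that lemma directly.

\begin{assumption}[Subgaussian lower tails]\label{ass:tail}
The loss is measurable and nonnegative, $\sup_w\risk(w)<\infty$, and there is $\sigma>0$ such that
\[
\E_{z\sim\mu_z}e^{t(\risk(w)-\ell(w,z))}\le e^{t^2\sigma^2/2}\qquad\text{for all }w\in\R^d\text{ and }t>0.
\]
\end{assumption}

\begin{theorem}\label{thm:unbounded}
Under Assumptions~\ref{ass:meas} and~\ref{ass:tail}, both conclusions of Theorem~\ref{thm:main} hold with $\lambda\sigma^2/n$ in place of $\lambda B^2/(2n)$.
\end{theorem}

\begin{example}[Bounded losses]
Under Assumption~\ref{ass:bounded}, we can take $\sigma=B/2$. The last term of \eqref{eq:kl} and \eqref{eq:dis} then becomes $\lambda B^2/(4n)$.
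\end{example}

\begin{example}[Bounded second moments]
Suppose that $\ell\ge0$ is measurable and that $\E_z\ell(w,z)^2\le\sigma^2$ for all $w$. Then $\risk(w)\le\sigma$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have
\[
\E_ze^{-t\ell(w,z)}\le1-t\risk(w)+t^2\sigma^2/2\le e^{-t\risk(w)+t^2\sigma^2/2}.
\]
Hence Assumption~\ref{ass:tail} holds.
\end{example}

The closest result to the last example that we know is due to \citet[Corollary 3.14]{eshima2026}. Using a one-sided inequality of McDiarmid type, they treat nonnegative losses under moment conditions that even allow an infinite variance. Their bound concerns a fixed class and its expected Rademacher complexity, whereas Theorem~\ref{thm:unbounded} involves the empirical complexity of a data-dependent set.

\subsection{Data-dependent lower bounds}\label{sec:lower}

Let $\gabs:=\sup_{w\in\wcal}|\risk(w)-\er(w)|$. \citet[Theorem 15]{dupuis2024} bounded this quantity from below, up to an unspecified absolute constant, by combining desymmetrization with McDiarmid's inequality. Random splitting replaces both tools here as well.

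\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:meas} hold, and fix $\lambda>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S$, every probability measure $\rho$ on $E$ satisfies
\[
\E_{\wcal\sim\rho}[\gabs]\ge\frac12\E_{\wcal\sim\rho}[\rad_S(\wcal)]-\frac{B}{2\sqrt n}-\frac{\klb{\rho}{\pi}+\log(1/\zeta)}{\lambda}-\frac{\lambda B^2}{8n}.
\]
Moreover, with probability at least $1-\zeta$ over $S$ and $\wcal\sim\rho_S$,
\[
\gabs\ge\frac12\rad_S(\wcal)-\frac{B}{2\sqrt n}-\frac{\log\frac{d\rho_S}{d\pi}(\wcal)+\log(1/\zeta)}{\lambda}-\frac{\lambda B^2}{8n}.
\]
\end{theorem}

\section*{Conclusion}

We proved the data-dependent Rademacher bound of \citet{dupuis2024} by comparing two suprema on each split of the dataset. The only random fluctuation to control was that of a sum of independent losses at one hypothesis. This removed symmetrization and McDiarmid's inequality from the proof, lowered the constant, and weakened the assumption on the loss.

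\medskip\noindent\textbf{Future work.} Let $c$ be the smallest constant for which Proposition~\ref{prop:key} always holds with right-hand side $e^{c\lambda^2B^2/n}$. Appendix~\ref{app:unbounded} shows that $c\le1/4$. A single hypothesis whose loss is uniform on $\{0,B\}$ shows, as $\lambda\to0$, that $c\ge1/8$. We do not know the exact value.

\appendix

\section{Additional Technical Background}\label{app:background}

For completeness, we include the classical proof of Hoeffding's lemma.

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
The function $\psi(t):=\log\E\,e^{t(\E X-X)}$ is smooth, and $\psi(0)=\psi'(0)=0$. Its second derivative $\psi''(t)$ is the variance of $X$ under the probability measure with density proportional to $e^{-tX}$. This variance is at most $B^2/4$, because $|X-B/2|\le B/2$. Taylor's formula gives $\psi(t)\le t^2B^2/8$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:further}}\label{app:proofs}

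In both cases, we establish an exponential inequality for a fixed set $\wcal\in E$ and then repeat the change of measure of Section~\ref{sec:random}.

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

\begin{proof}
We keep the notation of Proposition~\ref{prop:key}. Since $\ell\ge0$ and $\risk$ is bounded, $U_H$ and $G_S(\wcal)$ are finite and uniformly bounded above. The quantities $V_H$ and $\rad_S(\wcal)\ge0$ may equal $+\infty$, and we set $e^{-\infty}=0$. The proofs of \eqref{eq:split} and \eqref{eq:holdout} remain valid with Assumption~\ref{ass:tail} in place of Lemma~\ref{lem:hoeffding}. The right-hand side of \eqref{eq:holdout} becomes $e^{|H|t^2\sigma^2/2}$.

We now let $t$ depend on $H$. Put $m:=\E_H\sqrt{|H|}$, so that $m^2\le\E_H|H|=n/2$. For $H\ne\emptyset$, define
\[
q_H:=\frac{\sqrt{|H|}}{2^nm},\qquad t_H:=\frac{2\lambda m}{n\sqrt{|H|}}.
\]
The weights $q_H$ sum to one, and $q_Ht_H=2^{-n}\cdot2\lambda/n$. As $U_\emptyset=V_\emptyset$, inequality \eqref{eq:split} reads
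\[
\lambda\big(G_S(\wcal)-2\rad_S(\wcal)\big)\le\sum_{H\ne\emptyset}q_H\,t_H(U_H-V_H).
\]
Jensen's inequality then gives
\[
\E_S\,e^{\lambda(G_S(\wcal)-2\rad_S(\wcal))}\le\sum_{H\ne\emptyset}q_H\,e^{|H|t_H^2\sigma^2/2}=e^{2\lambda^2m^2\sigma^2/n^2}\le e^{\lambda^2\sigma^2/n}.
\]
The proof of Theorem~\ref{thm:main} now applies to $\Phi:=\lambda(G_S(\wcal)-2\rad_S(\wcal))-\lambda^2\sigma^2/n$. For the KL bound, we may assume that $\Phi$ is $\rho$-integrable. Otherwise, $\E_\rho[G_S(\wcal)]=-\infty$ or $\E_\rho[\rad_S(\wcal)]=+\infty$, and the bound is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $D_H(w):=\sum_{i\in H}(\ell(w,z_i)-\risk(w))$ and $A_H:=\sup_{w\in\wcal}|D_H(w)|$, so that $A_{[n]}=n\,\gabs$. Writing $H^c:=[n]\setminus H$, we have
\[
v_H(w)=D_H(w)-D_{H^c}(w)+(2|H|-n)\risk(w).
\]
The variable $2|H|-n$ is a sum of $n$ independent signs, so its mean absolute value is at most $\sqrt n$. Hence $n\rad_S(\wcal)\le2\E_HA_H+B\sqrt n$, that is,
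\[
\Delta:=\frac12\rad_S(\wcal)-\frac{B}{2\sqrt n}-\gabs\le\frac1n\,\E_H[A_H-A_{[n]}].
\]

Fix $H$ and $(z_i)_{i\in H}$, and let $\E'$ denote expectation over the other points. For $w\in\wcal$ and $s\in\{-1,1\}$, we have $A_{[n]}\ge sD_H(w)+sD_{H^c}(w)$. By independence and Lemma~\ref{lem:hoeffding}, for any $t>0$,
\[
\E'e^{-tA_{[n]}}\le e^{-tsD_H(w)}\,e^{nt^2B^2/8}.
\]
We take the infimum over $(w,s)$, multiply by $e^{tA_H}$ and integrate, which yields $\E_S\,e^{t(A_H-A_{[n]})}\le e^{nt^2B^2/8}$. With $t=\lambda/n$, Jensen's inequality gives $\E_S\,e^{\lambda\Delta}\le e^{\lambda^2B^2/(8n)}$. We conclude as in the proof of Theorem~\ref{thm:main}, with $\Phi:=\lambda\Delta-\lambda^2B^2/(8n)$.
\end{proof}

\end{document}
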